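# The Threshold for Competitive Equilibrium from Equal Incomes with Indivisible Goods and Random Additive Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Competitive equilibrium from equal incomes (CEEI) is the most demanding criterion on Bouveret and Lemaître's scale of fairness. We determine, up to a constant factor, how many objects make it attainable in a random instance. There are $N$ additive agents and $M=rN+q$ objects, where $0\le q<N$ and $r\ge(\ln M)^6$. Weights are drawn independently from a density on $[0,1]$ that is bounded above and away from zero. With high probability, a Pareto-optimal CEEI exists if $q=0$ or if $r/N$ exceeds a constant, and no CEEI exists if $q/r$ exceeds a constant. Hence the number of objects that suffices whatever the remainder is $\Theta(N^2)$, against $\Theta(N\log N/\log\log N)$ for envy-freeness. When agents may also deviate to lotteries, we obtain a sharp threshold for every nonzero remainder, located at $M\sim N^2$ for uniform weights. Finally, if $q$ is at least a fixed fraction of $N$ and $r/N$ is small enough, an arbitrarily small inequality of incomes restores existence.

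## 1 Introduction

A set of indivisible objects must be divided among agents with additive preferences. No allocation need be fair in a strong sense, so it is natural to ask how much fairness a given instance allows. Bouveret and Lemaître [5] measure this on a scale of five increasingly demanding criteria: maxmin share, proportionality, minmax share, envy-freeness, and competitive equilibrium from equal incomes (CEEI). In a CEEI, objects have prices, all agents have the same income, and everyone receives a best share among those she can afford.

In a second paper [6], the same authors relate this scale to efficiency. They prove that every CEEI allocation can be generated by a picking sequence, and they measure experimentally how often each criterion holds in random instances with three agents and ten objects. Their experiments raise a basic question: how large must a typical instance be for the top of the scale to be attainable?

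For lower levels, this question has been studied extensively. Kurokawa *et al.* [13] treat the maxmin share, and Suksompong [17] treats proportionality. Dickerson *et al.* [9] show that an envy-free and Pareto-optimal allocation is likely to exist once the number $M$ of objects is of order $N\log N$, where $N$ is the number of agents. Manurangsi and Suksompong [14, 15] discovered that divisibility matters. For envy-freeness, $M\ge 2N$ suffices when $N$ divides $M$, whereas the number of objects that suffices for every remainder is $\Theta(N\log N/\log\log N)$.

To our knowledge, no such threshold was known for CEEI. Deciding existence is NP-hard [1], and testing a given allocation is coNP-hard [7]. General existence results relax the concept. Budish [8] allows slightly unequal incomes and inexact market clearing. Barman and Krishnamurthy [4] clear the market, but change each income by up to the price of one object. Babaioff *et al.* [2] and Segal-Halevi [16] study arbitrarily small changes of income, with positive results for few agents or few objects.

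In this paper we show that the threshold for exact CEEI is quadratic. Write $M=rN+q$ with $0\le q<N$. We assume that $r\ge(\ln M)^6$ and that weights are independent, with a common density on $[0,1]$ bounded above and away from zero. Let $\gamma_N=\Theta(1/N)$ be the expected gap between the two largest of $N$ weights. For fixed $\varepsilon>0$, the following statements hold with high probability.

1. If $q=0$ or $r\gamma_N\ge1+\varepsilon$, a Pareto-optimal CEEI exists and can be found by solving one assignment problem. No agent can improve on it even by buying a lottery.
2. If $q\ne0$ and $r\gamma_N\le1-\varepsilon$, no CEEI has this last property.
3. If $q\ge Cr$, for a suitable constant $C$, there is no CEEI at all.
4. If $q\ge\varepsilon N$ and $r/N$ is small enough, there are exactly clearing equilibria with incomes arbitrarily close to equal.

The last step of the scale therefore requires almost $N$ times as many objects as the preceding one. The third statement is the main difficulty, since it must exclude all prices, including those tailored to the instance.

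Section 2 presents the model. Section 3 proves the first two statements, Section 4 the third, and Section 5 the fourth.

## 2 Model and Definitions

There are $N\ge2$ agents and a set $\mathcal O$ of $M$ objects. Agent $i$ gives weight $W(i,\ell)$ to object $\ell$, and has utility $u_i(S)=\sum_{\ell\in S}W(i,\ell)$ for a set $S$. An *allocation* $\pi=\langle\pi_1,\dots,\pi_N\rangle$ partitions $\mathcal O$ into *shares*. It is *Pareto-optimal* if no allocation is at least as good for everyone and better for someone. For a vector $p$ indexed by objects, we write $p(S)=\sum_{\ell\in S}p_\ell$.

**Definition 1.** An allocation $\pi$ and prices $p\ge0$ form a *competitive equilibrium* for incomes $B_1,\dots,B_N$ if each $\pi_i$ maximizes $u_i(S)$ subject to $p(S)\le B_i$. They form a *CEEI* if all incomes are $1$.

**Definition 2.** A CEEI is *lottery-proof* if $u_i(\pi_i)\ge\sum_\ell x_\ell W(i,\ell)$ for every agent $i$ and every $x\in[0,1]^M$ with $\sum_\ell x_\ell p_\ell\le1$.

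In other words, no agent prefers a lottery that she can afford in expectation. This is the kind of demand used in the pseudo-markets of Hylland and Zeckhauser [12], but here the allocation remains deterministic.

The next observation is the exchange argument behind the link between equilibria and picking sequences [6, 16].

**Observation 1.** In a CEEI, an agent owns every object that is both cheaper and strictly better for her than one of her own. Otherwise she could exchange the two.

**Definition 3.** Fix $K\ge1$ and a distribution function $F$ on $[0,1]$ whose density lies between $1/K$ and $K$. In a *random instance*, all weights are drawn independently from $F$.

Almost surely, the weights are positive and distinct. The *quantiles* $U(i,\ell)=1-F(W(i,\ell))$ are independent and uniform, and small quantiles correspond to good objects. Differences of weights and of quantiles agree up to a factor $K$. In particular,
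$$U(i,\ell)/K\le1-W(i,\ell)\le K\,U(i,\ell).\tag{1}$$

Let $W^1_\ell>W^2_\ell$ be the two largest weights of object $\ell$. We call the corresponding agents its *leader* and its *runner-up*. This ordered pair is uniformly distributed and independent of $(W^1_\ell,W^2_\ell)$. Put $\gamma_N=\mathbb E[W^1_\ell-W^2_\ell]$. Then
$$\frac1{K(N+1)}\le\gamma_N\le\frac K{N+1},$$
and $\gamma_N=1/(N+1)$ for uniform weights.

**Standing assumption.** All probabilistic statements concern a sequence of sizes with $M\to\infty$ and
$$M=rN+q,\qquad 0\le q<N,\qquad r\ge t^6,\quad\text{where }t=\ln M.\tag{2}$$
The number of agents may be bounded or may grow. We write *whp* for "with probability tending to 1". Constants may depend on $K$.

We use Hoeffding's inequality and the following Chernoff bounds. If $X$ is a sum of independent $[0,1]$-valued variables and has mean $\mu$, then:

- $\Pr(|X-\mu|\ge x\mu)\le2e^{-x^2\mu/3}$ for $0\le x\le1$;
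- $\Pr(X\le\mu/2)\le e^{-\mu/8}$;
- $\Pr(X\ge z)\le2^{-z}$ for $z\ge6\mu$.

## 3 Lottery-proof equilibria

We first characterize lottery-proof equilibria in any instance with positive weights. We then evaluate this characterization on random instances.

### 3.1 Characterization

Given positive *multipliers* $\lambda_1,\dots,\lambda_N$, call $\lambda_iW(i,\ell)$ the *bid* of agent $i$ on object $\ell$. Let $b^1_\ell\ge b^2_\ell$ be the two highest bids. An allocation *follows* $\lambda$ if every object goes to a highest bidder. Such an allocation maximizes $\sum_i\lambda_iu_i(\pi_i)$, so it is Pareto-optimal. Bai and Gölz [3] use allocations of this form to obtain envy-freeness in random instances. We combine them with the classical fact that any price between the two highest bids sells an object to its winner.

**Proposition 1.** *Suppose that all weights are positive. An allocation $\pi$ is part of a lottery-proof CEEI if and only if it follows some $\lambda$ for which*
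$$\max_i b^2(\pi_i)\le\min_i b^1(\pi_i).\tag{3}$$
*In such an equilibrium every share costs exactly $1$.*

*Proof.* Assume (3), and let $B>0$ lie between its two sides. Interpolating within each share, choose $p_\ell\in[b^2_\ell,b^1_\ell]$ so that $p(\pi_i)=B$ for all $i$. The number $\lambda_iW(i,\ell)-p_\ell$ is nonnegative on $\pi_i$ and nonpositive elsewhere. Hence every $x\in[0,1]^M$ satisfies
$$\lambda_i\sum_\ell x_\ell W(i,\ell)-\sum_\ell x_\ell p_\ell\le\lambda_iu_i(\pi_i)-B.$$
Thus $(\pi,p/B)$ is a lottery-proof CEEI.

Conversely, let $(\pi,p)$ be lottery-proof. Linear programming duality gives $\nu_i\ge0$ such that $W(i,\ell)\ge\nu_ip_\ell$ on $\pi_i$, the reverse inequality holds elsewhere, and $\nu_i(1-p(\pi_i))=0$. If $\nu_i=0$, then $i$ owns everything, and any other agent could afford this better share. So $\nu_i>0$ and $p(\pi_i)=1$. With $\lambda_i=1/\nu_i$, the allocation follows $\lambda$ and $b^2_\ell\le p_\ell\le b^1_\ell$, which gives (3). ∎

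**Example 1.** Consider the instance
$$\begin{pmatrix}\mathbf{1}&\mathbf{0.9}&0.1\\0.2&0.3&\mathbf{0.8}\end{pmatrix}.$$
The allocation in bold follows $\lambda=(1,1)$. The intervals $[b^2(\pi_i),b^1(\pi_i)]$ are $[0.5,1.9]$ and $[0.1,0.8]$. Their common point $B=0.5$ gives the CEEI prices $(0.4,0.6,1)$.

In a random instance, each of these intervals will have length about $r\gamma_N$, and one extra object will shift it by about $1$. This explains the threshold.

### 3.2 Nearly balanced allocations

Put $\eta=t^{-7/3}$, and let $T_i$ be the set of objects with leader $i$. Whp,
$$\big||T_i|-r\big|\le\eta r/4\ \text{ for all }i,\qquad 1-W^2_\ell\le8Kt/N\ \text{ for all }\ell.\tag{4}$$
The first claim follows from the Chernoff bound, because $\eta^2r\ge t^{4/3}$. For the second, the second smallest quantile of an object exceeds $8t/N$ with probability at most $Ne^{-8t(N-1)/N}\le M^{-3}$.

We now show that shares of nearly equal size force the multipliers to be very close.

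**Proposition 2.** *There is a deterministic $\sigma$, with $\eta\le\sigma=O(t^{-4/3})$, such that whp the following holds for every $\lambda$ and every allocation following $\lambda$.*

*(a) If all shares have size at most $(1+\eta)r$, then more than $N/2$ agents have $\lambda_i\ge e^{-\sigma/(2N)}\lambda_{\max}$.*

*(b) If all shares have size at least $(1-\eta)r$, then more than $N/2$ agents have $\lambda_i\le e^{\sigma/(2N)}\lambda_{\min}$.*

*Proof.* Let $c_0=1/(16eK^2)$ and $\zeta=16\eta/c_0$. Call $\ell$ *close* if $W^2_\ell>e^{-\zeta/N}W^1_\ell$. An object is close if its smallest quantile is at most $1/(2KN)$ and the next one is within $\zeta/(4KN)$ of it. On this region, the joint density of these two quantiles is at least $N^2/(2e)$. So an object is close with probability at least $c_0\zeta$.

Consider sets of agents $G\subseteq G^+$ with $1\le|G|=g\le N/2$ and $|G^+|\le3g/2$. The number of close objects with runner-up in $G$ and leader outside $G^+$ has mean at least $c_0\zeta rg/4=4\eta rg$. It therefore exceeds $2\eta rg$, except with probability $e^{-\eta rg/2}$. There are at most $e^{2gt}$ such pairs for each $g$, and $\eta r/t\to\infty$. Whp the bound thus holds for all pairs, and also with the roles of leader and runner-up exchanged.

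For (a), let $G_j=\{i:\lambda_i\ge e^{-j\zeta/N}\lambda_{\max}\}$. Suppose that $g=|G_j|\le N/2$ and $|G_{j+1}|\le3g/2$. The group $G_j$ receives all objects whose leader is in $G_j$. It also receives all close objects with runner-up in $G_j$ and leader outside $G_{j+1}$, since the runner-up then outbids everyone outside $G_j$. By (4), it receives more than $(1-\eta/4)rg+2\eta rg$ objects, a contradiction. So the sets $G_j$ grow by a factor $3/2$ until they contain more than $N/2$ agents. This proves (a) with $\sigma=2\zeta\lceil\log_{3/2}N\rceil$.

For (b), use $G_j=\{i:\lambda_i\le e^{j\zeta/N}\lambda_{\min}\}$. This group receives only objects whose leader is in $G_j$, and it loses the close ones whose runner-up is outside $G_{j+1}$. Under the same supposition, it receives fewer than $(1+\eta/4)rg-2\eta rg$ objects. We conclude in the same way. ∎

Let $\mu_k=\mathbb E[1-W^k_\ell]$ for $k=1,2$. Then $\mu_k=\Theta(1/N)$ and $\mu_2-\mu_1=\gamma_N$.

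**Proposition 3.** *Whp, the following holds uniformly over all $\lambda$ with $\lambda_{\max}=1$ and all allocations following $\lambda$ whose share sizes lie in $[(1-\eta)r,(1+\eta)r]$:*
$$b^k(\pi_i)=|\pi_i|-r\mu_k+o(r/N)\qquad\text{for all }i\text{ and }k=1,2.$$
*Consequently,*
$$\max_ib^2(\pi_i)-\min_ib^1(\pi_i)=\max_i|\pi_i|-\min_i|\pi_i|-(1+o(1))\,r\gamma_N.\tag{5}$$

*Proof.* The two majorities in Proposition 2 intersect, so all multipliers lie in $[1-\sigma/N,1]$. Hence $|b^k_\ell-W^k_\ell|\le\sigma/N$, and $\pi_i$ contains every object of $T_i$ with $W^1_\ell-W^2_\ell>\sigma/N$.

Given the other agents' weights, an object belongs to $T_i$ and has a smaller gap only if $W(i,\ell)$ falls in an interval of length $\sigma/N$. This has probability at most $K\sigma/N$. Whp there are therefore $O(\sigma r)$ such objects for every $i$. By (4) and the assumption on sizes, $\pi_i$ and $T_i$ differ in $O(\sigma r)$ objects. Using (4) again,
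$$|\pi_i|-b^k(\pi_i)=\sum_{\ell\in T_i}(1-W^k_\ell)+O(\sigma tr/N),$$
and $\sigma t\to0$.

Truncate each term of the sum at $8Kt/N$, which whp changes nothing. The truncated sum has mean $(M/N)(\mu_k-O(M^{-3}))=r\mu_k+o(r/N)$. This mean is $\Theta(r/t)$ times the bound on each term. The Chernoff bound therefore gives a relative error of at most $1/t$ for all agents, whp. ∎

### 3.3 The threshold

**Theorem 1.** *Fix $\varepsilon>0$ and assume (2). If $q=0$ or $r\gamma_N\ge1+\varepsilon$, then whp there is a Pareto-optimal, lottery-proof CEEI. Its shares differ in size by at most one and satisfy $u_i(\pi_i)\ge|\pi_i|-O(r/N)$. The allocation and prices can be found with polynomially many arithmetic operations.*

*Proof.* Give $q$ agents a quota of $r+1$ objects and the others a quota of $r$. Let $\pi$ maximize $\sum_i\sum_{\ell\in\pi_i}\ln W(i,\ell)$ under these quotas. Duality for this assignment problem gives numbers with $a_i+d_\ell\ge\ln W(i,\ell)$, where equality holds for $\ell\in\pi_i$. So $\pi$ follows $\lambda_i=e^{-a_i}$, and we rescale so that $\lambda_{\max}=1$.

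Under either hypothesis, the right side of (5) is negative. Proposition 1 then gives the equilibrium. The utility bound follows from $u_i(\pi_i)\ge b^1(\pi_i)$. Finally, the Hungarian method, run multiplicatively, computes $\pi$ and $\lambda$, and interpolation gives the prices. ∎

For lottery-proof equilibria, the constant $1$ is best possible for every nonzero remainder.

**Theorem 2.** *Fix $\varepsilon>0$ and assume (2). If $q\ne0$ and $r\gamma_N\le1-\varepsilon$, then whp there is no lottery-proof CEEI.*

*Proof.* Here $N\ge r/(2K)$, so $t/N=o(\eta)$. Suppose that $\pi$ follows $\lambda$, that $\lambda_{\max}=1$, and that $b^2(\pi_i)\le B\le b^1(\pi_i)$ for all $i$. We show that Proposition 3 applies.

Let agent $a$ have the smallest multiplier. Then $\pi_a\subseteq T_a$. By (4), every agent $i$ satisfies
$$(1-o(\eta))\lambda_{\min}|\pi_i|\le B\le\lambda_{\min}|\pi_a|\le(1+\eta/4)\lambda_{\min}r.$$
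So all shares have size at most $(1+\eta)r$. Applying these inequalities to a largest share also gives $B\ge(1-o(\eta))\lambda_{\min}r$ and $|\pi_a|\ge r/2$.

Suppose that $\lambda_{\min}<1-\eta/2$. By Proposition 2(a), more than $N/2$ agents have multiplier $1-o(\eta)$. None of them outbids $a$ on $\pi_a$, so all their weights on $\pi_a$ are at most $1-\eta/4$. The probability that such agents and objects exist is at most
$$2^N\big(Me^{-\eta N/(8K)}\big)^{\lceil r/2\rceil}=o(1),$$
because $\eta N/t\to\infty$ and $\eta r\to\infty$.

Thus whp $\lambda_{\min}\ge1-\eta/2$, and $|\pi_i|\ge B\ge(1-\eta)r$ for all $i$. Since $q\ne0$, the share sizes are not all equal. The right side of (5) is then at least $\varepsilon-o(1)$, which contradicts (3). ∎

## 4 Non-existence of CEEI

An ordinary CEEI need not come from multipliers, and it need not be Pareto-optimal [6]. Excluding it requires a different argument.

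**Theorem 3.** *There is a constant $C=C(K)$ such that, if (2) holds and $q\ge Cr$, then whp there is no CEEI.*

Throughout this section $r<N$, so $N\to\infty$ and $M\le N^2$. Call an agent *short* if she receives at most $r$ objects. Every allocation has a short agent. Call an object a *bargain* if its price is at most $1/(r+1)$.

The proof has three steps. We show that few agents are short, then that many objects are bargains, and finally that a short agent can improve her utility by buying $r+1$ bargains. All the random events we use depend only on the weights, so they apply to all equilibria simultaneously.

### 4.1 Few agents are short

Given prices, number the objects so that $p_1\le\dots\le p_M$.

**Definition 4.** A set of $k$ objects is *$s$-cheap* if it can be listed as $\ell_1,\dots,\ell_k$ with $\ell_j\le js$ for all $j$.

Suppose that $ks\le M$ and that $w_1\ge\dots\ge w_M\ge0$ vanishes beyond position $(k+1)s$. Compare each $w_{js}$ with the $s$ terms following it, as in the linear grouping used for bin packing [10]. We find that every $s$-cheap set $S$ of size $k$ satisfies
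$$w(S)\ge\sum_{j=1}^kw_{js}\ge\frac1s\sum_{\ell>s}w_\ell.\tag{6}$$

**Proposition 4.** *Suppose that $q\ge2$ and that every share costs at most $1$. Let $s=\lfloor q/2\rfloor$. Then every $s$-cheap set of $r+1$ objects costs at most $1$.*

*Proof.* Put $\tau=p_{(r+1)s}$, $w_\ell=(\tau-p_\ell)^+$ and $a=(r+1)\tau-1$. Such a set $S$ costs $1+a-w(S)$, so we may assume that $a>0$. By (6), it suffices to show that $Z=\sum_{\ell>s}w_\ell$ is at least $sa$.

Delete the $s$ cheapest objects, and suppose that agent $i$ keeps $k_i$ objects. Then $\sum_i(k_i-r)=q-s\ge s$. Her remaining objects contribute at least $(k_i\tau-1)^+$ to $Z$.

If $r\tau\ge1$, this gives $Z\ge N(r\tau-1)+(q-s)\tau\ge(q-s)a$. If $r\tau<1$, then $a<\tau$, so $(k_i\tau-1)^+\ge(k_i-r)a$ for every $i$. Summing gives $Z\ge(q-s)a$ again. ∎

Next, no ordering of the objects can hide the good cheap sets from many agents.

**Proposition 5.** *Fix $\varepsilon\in(0,1]$. Let $k,s$ be positive integers with $ks\le M$ and $s\to\infty$, and put $\Lambda=\ln(eM/(ks))$. Whp, for every ordering of the objects, all but at most $\varepsilon N$ agents $i$ have an $s$-cheap set $S$ of size $k$ with*
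$$\sum_{\ell\in S}U(i,\ell)\le\frac{2500\,k}{\varepsilon}\Big(\frac1s+\frac\Lambda N\Big).$$

*Proof.* Let $J=\lfloor\log_2k\rfloor$. For $0\le j\le J$, put
$$d=J-j+1,\qquad n=2^js,\qquad a=\Big\lceil\frac{\varepsilon N}{2d^2}\Big\rceil,\qquad x_j=\frac{48d^3}{\varepsilon}\Big(\frac1s+\frac\Lambda N\Big).$$
An agent *fails* on a set of $n$ objects if fewer than $2^{j+1}$ of them have quantile at most $x_j$ for her. This is impossible if $x_j\ge1$, and otherwise has probability at most $e^{-nx_j/8}$. So the probability that $a$ agents fail on some common set of size $n$ is at most
$$(eM/n)^n\,(eN/a)^a\,e^{-anx_j/8}.$$
We have
$$\ln(eM/n)\le2d\Lambda,\qquad\ln(eN/a)\le2d^2/\varepsilon,\qquad anx_j/8\ge6ad^3/\varepsilon+3nd\Lambda.$$
The probability is therefore at most $e^{-2^js}$, and its sum over $j$ tends to zero.

Whp, for every ordering, at most $\sum_d\varepsilon N/(2d^2)\le\varepsilon N$ agents thus fail on one of the prefixes of length $2^js$. Any other agent chooses distinct objects $\ell_1,\dots,\ell_k$ in turn. When $2^j\le y<2^{j+1}$, she chooses $\ell_y$ in the prefix of length $2^js$, with quantile at most $x_j$. This set is $s$-cheap, and its total quantile is at most $\sum_j2^jx_j$. The bound follows from $2^j\le2k/2^d$ and $\sum_{d\ge1}d^3/2^d=26$. ∎

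**Proposition 6.** *For every $\delta\in(0,1]$ there is a constant $C$ such that, if $q\ge Cr$, then whp every CEEI has at most $\delta N$ short agents.*

*Proof.* Apply Proposition 5 with $\varepsilon=\delta$, $k=r+1$ and $s=\lfloor q/2\rfloor$. Here $\Lambda\le\ln(eN/s)\le N/s$. By (1) and Proposition 4, all but $\delta N$ agents can afford a set of utility at least
$$r+1-\frac{5000K(r+1)}{\delta s}.$$
For large $C$ this exceeds $r$, so these agents are not short. ∎

### 4.2 Many objects are bargains

Proposition 6 leaves room for a few short agents, and when $q=N-1$ there may be only one. Prices could be designed against this agent. We first show that the low prices cannot be concentrated on a small set of objects.

**Proposition 7.** *There are constants $\alpha,\delta_0\in(0,1)$ such that whp every CEEI with at most $\delta_0N$ short agents has at least $\alpha M$ bargains.*

Informally, if all the discount were carried by a few objects, an agent could collect more of it at little loss. She could then use the savings to upgrade a constant fraction of her share.

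*Proof.* Say that $i$ *likes* $\ell$ if $U(i,\ell)\le1/N$. Call $\ell$ *dull* if all its quantiles exceed $2K^2/N$. Let $\beta=e^{-2K^2}/5$, and let $L_\ell$ be the number of agents who like $\ell$. Whp:

- every agent likes at least $(1-o(1))r$ objects;
- at least $4\beta M$ objects are dull;
- $\sum_\ell L_\ell^2\le3M$.

The first two facts follow from the Chernoff bound. The third follows from Chebyshev's inequality, since $\mathbb EL_\ell^2<2$ and $\mathbb EL_\ell^4=O(1)$.

Choose $\varepsilon>0$ with $3\varepsilon+4\sqrt\varepsilon\le2\beta$. Put $\delta_0=\varepsilon/4$, $s=\lfloor\varepsilon N/2\rfloor$ and $k=\lfloor\alpha M/s\rfloor$, where $\alpha<\varepsilon/4$. For large $M$ we have $k\le3\alpha r/\varepsilon\le r$ and $ks\ge\alpha M/2$. The bound in Proposition 5 is then $O_\varepsilon(\alpha\ln(1/\alpha))\,r/N$. Fix $\alpha$ small enough to make it less than $\beta r/N$. Whp, for every ordering, all but $\varepsilon N$ agents have an $s$-cheap set $S_0$ of size $k$ with
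$$\sum_{\ell\in S_0}(1-W(i,\ell))<\beta Kr/N.\tag{7}$$

Consider a CEEI with at most $\delta_0N$ short agents and fewer than $\alpha M$ bargains. Then $\tau=p_{\lceil\alpha M\rceil}>1/(r+1)$. Define discounts $w_\ell=(\tau-p_\ell)^+$ and premiums $v_\ell=(p_\ell-\tau)^+$, and let $Z=\sum_{\ell>s}w_\ell$. By (6), every set $S_0$ as above has $w(S_0)\ge Z/s$. It also has $v(S_0)=0$.

Let $H$ consist of the agents who are not short, own none of the $s$ cheapest objects, satisfy $w(\pi_i)\le Z/(\varepsilon N)$, and have a set $S_0$ satisfying (7). These conditions successively exclude at most $\varepsilon N/4$, $\varepsilon N/2$, $\varepsilon N$ and $\varepsilon N$ agents. Hence
$$M-(r+1)|H|\le3\varepsilon M.\tag{8}$$
For $i\in H$, the budget constraint reads
$$|\pi_i|\tau+v(\pi_i)\le1+w(\pi_i).\tag{9}$$
Since $|\pi_i|\tau>1$, we obtain $\sum_{i\in H}v(\pi_i)\le Z$. Let $X$ be the set of objects that are owned outside $H$ or have premium greater than $Z/(\varepsilon M)$. Then $|X|\le4\varepsilon M$.

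For $i\in H$, let $n_i$ be the number of dull objects she owns, let $x_i$ be the number of objects of $X$ she likes, and put $e_i=|\pi_i|-r-1$. By (8) and the Cauchy–Schwarz inequality,
$$\sum_{i\in H}(n_i-e_i)\ge(4\beta-3\varepsilon)M,\qquad\sum_{i\in H}x_i\le\sqrt{3M|X|}\le4\sqrt\varepsilon\,M.$$
So some $i\in H$ has $n_i-e_i-x_i\ge2\beta r$. She owns at most $r+1+e_i-n_i$ objects that she likes. She therefore likes at least $(2\beta-o(1))r$ objects outside $\pi_i\cup X$. Let $S_1$ consist of $\lceil\beta r\rceil$ of them.

Modify her share in two stages. First replace $|S_1|$ dull objects by $S_1$. By (1), this gains at least $\beta Kr/N$. Then insert each missing object of $S_0$, in exchange for an object outside $S_0$. By (7), this loses less than $\beta Kr/N$. The resulting set $S$ is strictly better than $\pi_i$ and has the same size. By (9),
$$p(S)\le|\pi_i|\tau+v(\pi_i)+v(S_1)-w(S_0)\le1+\frac Z{\varepsilon N}+\frac{rZ}{\varepsilon M}-\frac Zs\le1.$$
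This contradicts the equilibrium condition. ∎

### 4.3 Bargains cannot be hidden from one agent

**Proposition 8.** *For every $\alpha\in(0,1)$ there are constants $\delta,C>0$ such that, if $N\ge Cr$, then whp no CEEI has both at most $\delta N$ short agents and at least $\alpha M$ bargains.*

We view the expensive objects as having been picked first, and record how far each agent has gone down her list. Very few agents can have gone far. Hence most objects that appeal only to one given agent are still available as bargains.

*Proof.* **A uniform estimate.** Given $h\in[0,1]^N$, say that $i$ *claims* $\ell$ if $U(i,\ell)\le h_i$. For fixed $h$, the probabilities that an object is unclaimed, or is claimed by $i$ alone, are respectively
$$y_0=\prod_j(1-h_j),\qquad y_i=h_i\prod_{j\ne i}(1-h_j).$$
Whp, simultaneously for all $h$ and all sets $G$ of agents, there are $My_0+o(M)$ unclaimed objects, and $M\sum_{i\in G}y_i+o(M)$ objects whose sole claimant is in $G$.

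Indeed, if the $h_i$ are multiples of $N^{-2}$, there are $e^{O(Nt)}$ pairs $(h,G)$. By Hoeffding's inequality, a deviation of $M/t$ has probability at most $2e^{-2Nt^4}$, so a union bound applies. Rounding a general $h$ to this grid changes the probabilities by at most $1/N$. It changes the counts by $O(Nt)=o(M)$, because whp every agent has $O(t)$ quantiles in each grid interval.

**Few agents claim many objects.** Consider a CEEI as in the statement, and let $R$ be its set of bargains. Let $h_i$ be the largest quantile of $i$ on $\pi_i\setminus R$, or $0$ if this set is empty. Every object outside $R$ is claimed by its owner. By Observation 1, an object of $R$ can be claimed only by its owner.

Thus bargains have at most one claimant, and a sole claimant always owns the object. A group $G$ owns at most $(r+1)(|G|+\delta N)$ objects, since all but $\delta N$ of the other agents own at least $r+1$ each. The uniform estimate therefore gives
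$$y_0+\sum_{i=1}^Ny_i\ge\frac\alpha2,\qquad\sum_{i\in G}y_i\le\frac{2|G|}N+2\delta\quad\text{for all }G.\tag{10}$$

If $Q$ is a sum of independent Bernoulli variables with parameters $h_i$, then $\Pr(Q\le1)\le2\,\mathbb E\,2^{-Q}\le2e^{-\sum_ih_i/2}$. Hence $\sum_ih_i\le g$, where $g=2\ln(4/\alpha)$.

Suppose that the largest coordinate $h_i$ exceeds $1/2$. Then $y_0\le y_i$, and $y_j\le2h_jy_i$ for all agents $j$. By (10), $\alpha/2\le(1+2g)y_i\le3\delta(1+2g)$, which is false for small $\delta$. So all $h_i$ are at most $1/2$. It follows that $y_i\ge\rho h_i$ for all $i$, where $\rho=e^{-2g}$.

Put $D=4/\rho$, $G=\{i:h_i>D/N\}$ and $h(G)=\sum_{i\in G}h_i$. By (10), $\rho\,h(G)\le2h(G)/D+2\delta$. Therefore
$$h(G)\le D\delta.\tag{11}$$
Note that $D$ depends only on $\alpha$.

**A short agent can improve.** Let $\kappa=e^{-D}/(2K)$. For each agent $a$, put
$$Y_a=\Big\{\ell:U(a,\ell)\le\frac1{K(r+2)}\Big\}.$$
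If $\delta$ is small enough, then whp every agent $a$ satisfies the following.

1. At least $\kappa N$ objects of $Y_a$ have $U(i,\ell)>D/N$ for all $i\ne a$.
2. For all nonnegative integers $(n_i)_{i\ne a}$ with sum at most $2D\delta N$, fewer than $\kappa N/2$ objects of $Y_a$ have $U(i,\ell)\le n_i/N$ for some $i\ne a$.

The first count is binomial with mean $(2\kappa-o(1))N$, so the Chernoff bound applies. For a fixed vector, the second count is binomial with mean at most $2D\delta N$. For small $\delta$, it reaches $\kappa N/2$ with probability at most $2^{-\kappa N/2}$. The number of vectors is at most $\binom{N+\lfloor2D\delta N\rfloor}{N}\le2^{\kappa N/4}$, again for small $\delta$. A union bound proves the second property.

Now let $a$ be short. If an object counted in property 1 is not a bargain, its owner claims it, so the owner is either $a$ or a member of $G$. Agent $a$ owns at most $r$ objects. Apply property 2 with $n_i=\lceil Nh_i\rceil\le2Nh_i$ on $G\setminus\{a\}$ and $n_i=0$ elsewhere, as (11) allows. For large $C$ we obtain
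$$|R\cap Y_a|\ge\kappa N/2-r\ge r+1.$$
Any $r+1$ of these objects are affordable. By (1), they give $a$ a utility of at least $(r+1)^2/(r+2)>r\ge u_a(\pi_a)$, a contradiction. ∎

*Proof of Theorem 3.* Take $\alpha$ and $\delta_0$ from Proposition 7, and then $\delta$ from Proposition 8. Let $C$ be large enough for Proposition 8, and for Proposition 6 with parameter $\min(\delta,\delta_0)$. Whp any CEEI has at most $\min(\delta,\delta_0)N$ short agents, and hence at least $\alpha M$ bargains. Proposition 8 excludes this. ∎

**Corollary 1.** *As $N\to\infty$, the number of objects beyond which a CEEI exists whp, whatever the remainder, is $\Theta(N^2)$. For uniform weights, $(1+\varepsilon)N^2$ objects suffice for any fixed $\varepsilon>0$.*

*Proof.* If $M\ge(1+\varepsilon)N/\gamma_N$, then (2) holds for large $N$ and Theorem 1 applies with $\varepsilon/2$. Conversely, Theorem 3 applies to $r=\lfloor N/(2C)\rfloor$ and $q=N-1$. ∎

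**Example 2.** Let $r=\lfloor\sqrt N\rfloor$. With $rN$ objects, a CEEI exists whp. With $rN-1$ objects, whp none exists. In both cases, envy-free and Pareto-optimal allocations exist whp [9].

## 5 Almost equal incomes

Budish [8] and Babaioff *et al.* [2] propose to circumvent non-existence by perturbing incomes. We show that this succeeds in random instances with a large remainder, without any error in market clearing.

**Theorem 4.** *For every $\varepsilon>0$ there is $c>0$ such that the following holds. Assume (2), $q\ge\varepsilon N$ and $r\le cN$. Then whp there is a Pareto-optimal allocation that, for every $\xi>0$, is part of a competitive equilibrium with all incomes in $[1,1+\xi]$.*

The idea is to run two markets. The slightly poorer agents are served first and receive $r$ objects each. The remaining objects can then be divided evenly among the others.

*Proof.* Let $L$ consist of the first $n=N-q$ agents, and $H$ of the other $q$. Implicit constants may depend on $\varepsilon$, but not on $c$.

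**The first market.** Assign exactly $r$ objects to each agent of $L$ so as to maximize total weight. The corresponding linear program has integral vertices and, almost surely, a unique optimum. A solvable linear program has a strictly complementary pair of primal and dual optima [11]. This gives numbers $\theta_i$ such that the bids $(W(i,\ell)-\theta_i)^+$, for $i\in L$, have two properties:

- an object is assigned exactly when its highest bid is positive;
- every assigned object goes to a highest bidder.

Let $b^1_\ell\ge b^2_\ell$ now denote the two highest of these bids, with $b^2_\ell=0$ if $n=1$.

Let $T_i(x)$ be the set of objects on which $i$ has the smallest quantile in $L$, this quantile being below $x$. Its expected size is $m(x)=M(1-(1-x)^n)/n$. Define $x^*$ by $m(x^*)=r$. Then $(1-x^*)^n=q(r+1)/M\ge\varepsilon$. It follows that $1/(2N)\le x^*\le1/(\varepsilon N)$, and that $m'(x)=\Theta(M)$ for $x\le2x^*$. With $\nu=1/(tN)$, the Chernoff bound gives whp, for all $i\in L$,
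$$|T_i(x^*-\nu)|<r<|T_i(x^*+\nu)|,\qquad|T_i(x^*)|=r+o(r).$$

An agent with smallest $\theta_i$ wins every object that she values above $\theta_i$ and above the rest of $L$. An agent with largest $\theta_i$ wins only objects of that kind. Both win exactly $r$ objects. Hence all $\theta_i$ lie within $K\nu$ of $\theta^*=F^{-1}(1-x^*)=1-O(1/N)$.

Let $d^1_\ell\ge d^2_\ell$ be the two highest bids when every $\theta_i$ is replaced by $\theta^*$. They are $O(1/N)$, and $|b^k_\ell-d^k_\ell|\le K\nu$. By conditioning on the other agents' weights, the expected number of objects of $T_i(x^*)$ with $d^1_\ell-d^2_\ell\le y$ is at most $KMy$. We use this estimate twice.

First take $y=2K\nu$. Objects of $T_i(x^*)$ with a larger gap belong to $\pi_i$. Whp, for every $i\in L$, the sets $\pi_i$ and $T_i(x^*)$ thus differ in $o(r)$ objects. The Chernoff bound then yields
$$b^k(\pi_i)=\mathbb E\,d^k(T_i(x^*))+o(r/N),\qquad k=1,2.$$
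These expectations do not depend on $i$. Next take $y=1/(4KN)$, so that $KMy\le r/2$. This shows that the two expectations differ by at least $r/(8KN)$.

There is therefore a number $B$ with $b^2(\pi_i)<B<b^1(\pi_i)$ for all $i\in L$. By interpolation, we find $z_\ell\in[b^2_\ell,b^1_\ell]$, positive exactly on the assigned objects, with $z(\pi_i)=B$. The share $\pi_i$ maximizes $u_i(S)-\theta_i|S|-z(S)$. In particular, it is best among the sets of $r$ objects with $z(S)\le B$. For small $c$, we also have $u_i(\pi_i)\ge r\theta_i>r-1$.

**The second market.** There remain $q(r+1)$ objects, selected independently of the weights of $H$. Theorem 1, with remainder zero, gives whp a Pareto-optimal CEEI for $H$ on these objects. Call its prices $p'$. Each share has $r+1$ objects and costs $1$. For small $c$, its utility is at least $r+1-O(r/q)>r$.

**Combining the markets.** For $\omega>0$, set
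$$p_\ell=\begin{cases}1+(1-\omega)z_\ell/B&\text{if }\ell\text{ is owned in }L,\\1+\omega p'_\ell&\text{if }\ell\text{ is owned in }H.\end{cases}$$
Give income $r+1-\omega$ to the agents of $L$, and $r+1+\omega$ to those of $H$. Take $\omega<1$ small enough that every object owned in $L$ costs more than $1+\omega$. Every share costs exactly its owner's income.

An agent of $L$ cannot afford $r+1$ objects. Any affordable set $S$ of $r$ objects has $z(S)\le B$, and smaller sets have utility at most $r-1$. So her share is optimal.

An agent of $H$ cannot afford $r+2$ objects. Any affordable set $S$ of $r+1$ objects lies in the second market and has $p'(S)\le1$, and smaller sets have utility at most $r$. So her share is optimal too. Letting $\omega$ tend to zero and rescaling gives the required incomes.

Finally, a dominating allocation would have to give at least $r$ objects to each agent of $L$ and at least $r+1$ to each agent of $H$, hence exactly these numbers. By uniqueness of the first optimum, the shares of $L$ would be unchanged. This contradicts Pareto-optimality in the second market. ∎

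## 6 Conclusion

For independent weights with a density bounded above and away from zero, the top of the scale of fairness is attainable for every remainder only from $\Theta(N^2)$ objects on. Well below this size, with at least $(\ln M)^6$ objects per agent, most remainders give instances that admit envy-free, Pareto-optimal allocations but no CEEI. For remainders of order $N$, the obstruction is exact equality of incomes, since a suitable arbitrarily small perturbation removes it.

Several questions remain open. For ordinary CEEI, we have determined neither the best constant in the quadratic threshold nor what happens below it when $0<q<Cr$. We have not treated instances with fewer than $(\ln M)^6$ objects per agent. It would also be interesting to study correlated weights, such as the Gaussian model used in the experiments of [5, 6].

## References

[1] H. Aziz. Competitive equilibrium with equal incomes for allocation of indivisible objects. *Operations Research Letters*, 43, 2015.

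[2] M. Babaioff, N. Nisan and I. Talgam-Cohen. Competitive equilibrium with indivisible goods and generic budgets. *Mathematics of Operations Research*, 46, 2021.

[3] Y. Bai and P. Gölz. Envy-free and Pareto-optimal allocations for agents with asymmetric random valuations. *IJCAI*, 2022.

[4] S. Barman and S. K. Krishnamurthy. On the proximity of markets with integral equilibria. *AAAI*, 2019.

[5] S. Bouveret and M. Lemaître. Characterizing conflicts in fair division of indivisible goods using a scale of criteria. *Autonomous Agents and Multi-Agent Systems*, 30, 2016.

[6] S. Bouveret and M. Lemaître. Efficiency and sequenceability in fair division of indivisible goods with additive preferences. *COMSOC*, 2016.

[7] S. Brânzei, H. Hosseini and P. B. Miltersen. Characterization and computation of equilibria for indivisible goods. *SAGT*, 2015.

[8] E. Budish. The combinatorial assignment problem: approximate competitive equilibrium from equal incomes. *Journal of Political Economy*, 119, 2011.

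[9] J. P. Dickerson, J. Goldman, J. Karp, A. D. Procaccia and T. Sandholm. The computational rise and fall of fairness. *AAAI*, 2014.

[10] W. Fernandez de la Vega and G. S. Lueker. Bin packing can be solved within $1+\varepsilon$ in linear time. *Combinatorica*, 1, 1981.

[11] A. J. Goldman and A. W. Tucker. Theory of linear programming. In *Linear Inequalities and Related Systems*, Princeton University Press, 1956.

[12] A. Hylland and R. Zeckhauser. The efficient allocation of individuals to positions. *Journal of Political Economy*, 87, 1979.

[13] D. Kurokawa, A. D. Procaccia and J. Wang. When can the maximin share guarantee be guaranteed? *AAAI*, 2016.

[14] P. Manurangsi and W. Suksompong. When do envy-free allocations exist? *SIAM Journal on Discrete Mathematics*, 34, 2020.

[15] P. Manurangsi and W. Suksompong. Closing gaps in asymptotic fair division. *SIAM Journal on Discrete Mathematics*, 35, 2021.

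[16] E. Segal-Halevi. Competitive equilibrium for almost all incomes: existence and fairness. *Autonomous Agents and Multi-Agent Systems*, 34, 2020.

[17] W. Suksompong. Asymptotic existence of proportionally fair allocations. *Mathematical Social Sciences*, 81, 2016.
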